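# Minimax rates for trimmed regression with rough trimming points, censored responses and functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional trimmed mean of a right-censored response, given a covariate whose small ball probabilities are of order $u^D$. The trimmed mean has smoothness $s$ at the point of interest. The conditional quantiles at which one trims are only $\beta$-Hölder, with $\beta\le\min(s,1)$. Near these quantiles the conditional density is bounded above and below and has Hölder regularity $\gamma\in[0,1]$. Under independent censoring, with follow-up beyond the upper quantile, a local fit to close pairs of observations attains, up to a logarithmic factor, the rate $n^{-\kappa}$ with

$$\kappa=\min\Big\{\frac{s}{2s+D},\ \frac{(2+\gamma)\beta}{2\beta+D},\ \frac{1}{1+D/(2s)+D/(4\beta)}\Big\}.$$

We prove that this exponent is optimal under a covering condition on the design. The condition holds for Cantor-type designs of every dimension $D$ and, for two-sided trimming, for the uniform design on an interval. Without the condition, we still find the exact value of $\beta$ that separates the classical rate $n^{-s/(2s+D)}$ from polynomially slower rates. The results also cover the lower expected shortfall.

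## 1. Introduction

Trimming protects a regression estimate against extreme responses. It also suits lifetime data, since a trimmed mean is identified even when censoring hides the upper tail.

Nonparametric regression on a functional covariate is presented in [7], and minimax rates for the mean are given in [13]. For local linear methods, see [3] and [6]. The article [1] combines a functional local linear fit with trimming and censoring. Its motivation is to remove a percentage of the residuals. Its estimator uses a cut-off fixed in advance, and its rate is expressed through Hölder exponents of the conditional law.

Here we remove a fixed percentage of each conditional distribution. The trimming points are then unknown functions of the covariate. They can be much rougher than the trimmed mean, as happens under irregular heteroscedasticity. They also cannot be ignored: the trimmed mean is elicitable together with them, but not alone [8]. We ask for the best rate of estimation in this situation.

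The established approach to such functionals first estimates the quantiles and then regresses an orthogonal pseudo-response; see [9], [10] and [14]. The quantile error enters through its square. For our smoothness classes this gives, up to logarithms, the *two-step rate*

$$n^{-s/(2s+D)}+n^{-2\beta/(2\beta+D)}.\tag{1}$$

For the conditional variance [16] and for treatment effects [11], bounds of this kind can be improved by the use of pairs, in the spirit of the higher-order corrections of [15]. The third exponent in the abstract is the one found in [11] and [16]. First-order methods are known to be optimal for several functionals when no smoothness model is placed on the nuisance functions [2]. We know of no minimax result for trimmed means or expected shortfall with rough quantiles.

We show that the answer depends on the regularity of the conditional density in the response. If the density is merely bounded above and below, the exponent in (1) cannot be improved on the designs covered by our sharp lower bound. If it has any positive Hölder regularity, our estimator is polynomially faster than (1) whenever the second term of (1) has the smaller exponent. The middle exponent, which produces this contrast, has no counterpart in [11] or [16]. Its lower bound uses moment matching, an idea that we take from the estimation of non-smooth functionals [5], [12].

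Section 2 constructs the estimator. The hypotheses and the three theorems are in Section 3, and examples are in Section 4. Section 5 contains the proofs, and Section 6 concludes.

## 2. The paired trimmed local estimator

Let $X$ take values in a separable metric space $(\mathcal F,d)$, with law $\mu$ and support $S$. We normalize $d$ so that $S$ has diameter at most one. Let $B(z,u)$ be the closed ball in $S$, and put $\phi_z(u)=\mu(B(z,u))$.

The response $Y\ge0$ has conditional distribution function $F(\cdot|z)$ and conditional quantiles $q_\alpha(z)$. The censoring time $Y^c$ is independent of $(X,Y)$ and has a continuous survival function $G$. We observe $n$ independent copies of $(X,T,\delta)$, where

$$T=\min(Y,Y^c),\qquad \delta=\mathbf 1\{Y\le Y^c\}.$$

Fix $0\le\alpha_1<\alpha_2<1$ and $x\in S$. We estimate $\theta(x)$, where

$$\theta(z)=\frac{\Lambda_{\alpha_2}(z)-\Lambda_{\alpha_1}(z)}{\alpha_2-\alpha_1},\qquad \Lambda_\alpha(z)=\int_0^\alpha q_a(z)\,da .$$

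The case $\alpha_1=0$ is the lower expected shortfall. Let $\mathcal A$ be the set of nonzero levels among $\alpha_1,\alpha_2$. For $\alpha\in\mathcal A$ and $t\ge0$,

$$\alpha t-\int_0^tF(y|z)\,dy=\Lambda_\alpha(z)-\int_{q_\alpha(z)}^t\big(F(y|z)-\alpha\big)\,dy.\tag{2}$$

The left side is easy to estimate. The last integral is the error caused by trimming at $t$, and we correct it with a product of two scores.

The constants $D,\beta,L$ and the map $\Phi_h$ are those of Section 3. Split the sample into disjoint blocks $I_1,I_2,I_3$ of size $\lfloor n/3\rfloor$, and set

$$r=(\log n/n)^{1/(2\beta+D)},\qquad w=r^\beta .$$

Empty averages are taken to be zero.

**Step 1.** Let $G_n$ be the Kaplan–Meier estimator of $G$ computed from $I_1$, and put

$$W_i=\frac{\delta_i}{\max\{G_n(T_i-),1/L\}}.$$

Average $W_i\mathbf 1\{T_i\le y\}$ over the $i\in I_1$ with $X_i\in B(z,r)$. Let $\hat q_\alpha(z)$ be the first $y$ at which this average reaches $\alpha$, truncated at $L$.

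**Step 2.** Let $\tilde f_\alpha(z)$ be the average of

$$(2w)^{-1}W_i\mathbf 1\{|T_i-\hat q_\alpha(z)|\le w\}$$

over the $i\in I_2$ with $X_i\in B(z,r)$. Let $\hat f_\alpha(z)$ be its projection onto $[1/(2L),2L]$.

**Step 3.** Given bandwidths $h$ and $\ell$, let $\mathcal P$ be the set of ordered pairs $(i,j)$ of distinct indices in $I_3$ such that $X_i,X_j\in B(x,h)$ and $d(X_i,X_j)\le\ell$. For such a pair take $t=\hat q_\alpha(X_i)$, and for $k\in\{i,j\}$ put

$$R_k=\alpha t-W_k(t-T_k)_+,\qquad U_k=W_k\mathbf 1\{T_k\le t\}-\alpha .$$

With $Z^0_{ij}=0$, define

$$Z^\alpha_{ij}=\frac{R_i+R_j}{2}+\frac{U_iU_j}{2\hat f_\alpha(X_i)},\qquad Z_{ij}=\frac{Z_{ij}^{\alpha_2}-Z_{ij}^{\alpha_1}}{\alpha_2-\alpha_1}.$$

**Step 4.** Put $\Phi_{ij}=\frac12(\Phi_h(X_i)+\Phi_h(X_j))$ and solve

$$\min_a\sum_{(i,j)\in\mathcal P}(Z_{ij}-a^\top\Phi_{ij})^2 .$$

The estimator $\hat\theta$ is the first coordinate of the solution, projected onto $[0,L]$. It is zero if the solution is not unique.

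## 3. Assumptions and main results

Fix $D>0$, $0<\beta\le1$, $s\ge\beta$, $0\le\gamma\le1$ and $L_0,L\ge2$. We write $c,C$ for positive constants that depend only on the fixed parameters, and $a\lesssim b$ for $a\le Cb$. All bounds are for $n$ large enough.

**(H1)** For all $z\in S$ and $0<u\le1$, we have $L_0^{-1}u^D\le\phi_z(u)\le L_0u^D$.

**(H2)** There is $\tau\le L$ with $\mathbb P(T>\tau)\ge1/L$ such that, for $\alpha\in\mathcal A$ and $z,z'\in S$,

$$1/L\le q_\alpha(z)\le\tau-1/L,\qquad |q_\alpha(z)-q_\alpha(z')|\le L\,d(z,z')^\beta .$$

**(H3)** For $\alpha\in\mathcal A$, on the strip $\{(z,y):|y-q_\alpha(z)|\le1/L\}$ the conditional law has a density $f$ with $1/L\le f\le L$ and

$$|f(y|z)-f(y'|z')|\le L\big(d(z,z')^\beta+|y-y'|\big)^\gamma .$$

For $\gamma=0$ the last inequality imposes nothing.

**(H4)** For each $h\le1$, a known map $\Phi_h:B(x,h)\to\mathbb R^{k_0}$ is given. Its first coordinate is $1$, it is $L/h$-Lipschitz, and $\Phi_h(x)=\mathbf e:=(1,0,\dots,0)^\top$. Moreover,

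$$\mathbb E\big[\Phi_h(X)\Phi_h(X)^\top\mid X\in B(x,h/2)\big]\succeq L^{-1}I,$$

and some vector $a_h$ satisfies $|\theta-a_h^\top\Phi_h|\le Lh^s$ on $B(x,h)$.

The choice $\Phi_h=1$ is available in any space and covers $|\theta(z)-\theta(x)|\le L\,d(z,x)^s$. Adding a Lipschitz locating function divided by $h$ gives the local linear model of [3]. In $\mathbb R^D$, monomials in $(z-x)/h$ give local polynomials. We also allow $s=\infty$, meaning that $\theta$ is constant. In that case $D/s=0$, $h=1$, $\Phi_h=1$, and the term $h^s$ is omitted.

Put

$$\kappa_1=\frac1{2+D/s},\qquad \kappa_2=\frac{2+\gamma}{2+D/\beta},\qquad \kappa_3=\frac1{1+D/(2s)+D/(4\beta)} .$$

**Theorem 3.1.** *Assume (H1)–(H4). Take $\Delta_n=n^{-\min(\kappa_1,\kappa_3)}$, $h=\Delta_n^{1/s}$ and $\ell=\min(n^{-1/D},\Delta_n^{1/(2\beta)})$. Then*

$$\big(\mathbb E|\hat\theta-\theta(x)|^2\big)^{1/2}\lesssim n^{-\kappa_1}+\Big(\frac{\log n}{n}\Big)^{\kappa_2}+n^{-\kappa_3}.$$

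For the lower bounds, fix a design $\mu$ satisfying (H1), maps $\Phi_h$ as in (H4), and a censoring law with $G(1)>0$. The absence of censoring is allowed. Let $\mathcal R_n$ be the minimax root mean squared error at $x$ over all conditional laws satisfying (H2)–(H4). Estimators may use $\mu$ and $G$. We take $L$ larger than a constant that does not depend on $n$.

The next hypothesis is used only in Theorem 3.2.

**(H5)** For each $\ell\le1$, the set $S$ is covered by families $\mathcal C_\alpha$, $\alpha\in\mathcal A$, of subsets of diameter at most $\ell$. Distinct members of the same family are at distance at least $\ell/L_0$.

Thus two families are allowed for two-sided trimming, and one for the expected shortfall.

**Theorem 3.2.** *If the design satisfies (H1) and (H5), then*

$$\mathcal R_n\gtrsim n^{-\kappa_1}+\frac1{(\log n)^{2+\gamma}}\Big(\frac{\log n}{n}\Big)^{\kappa_2}+n^{-\kappa_3}.$$

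*The middle term remains a lower bound when $\theta$ is known to be constant.*

On these designs the minimax exponent is therefore $\min(\kappa_1,\kappa_2,\kappa_3)$. When $\kappa_2>\min(\kappa_1,\kappa_3)$, the two bounds agree up to constants.

**Theorem 3.3.** *Let the design be any law satisfying (H1), and put*

$$\beta^*=\frac{D}{\min\{\,2+2\gamma+(2+\gamma)D/s,\ \ 4+2D/s\,\}}.$$

1. *If $\beta>\beta^*$, then $\mathcal R_n\asymp n^{-\kappa_1}$.*
2. *If $\beta<\beta^*$, then $\mathcal R_n\gtrsim n^{-\kappa}$ for some $\kappa<\kappa_1$.*

Three consequences follow.

*Comparison with the two-step rate.* Let $\kappa_0=2\beta/(2\beta+D)$. Since $2/\kappa_3<1/\kappa_0+1/\kappa_1$, we have $\kappa_3>\min(\kappa_0,\kappa_1)$. For $\gamma=0$ we have $\kappa_2=\kappa_0$, so under (H5) the exponent in (1) is minimax. For $\gamma>0$ and $\kappa_0<\kappa_1$, Theorem 3.1 gives a strictly larger exponent than (1).

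*A constant trimmed mean.* For every design satisfying (H1), a constant $\theta$ can be estimated at rate $n^{-1/2}$ if $\beta>D/(2+2\gamma)$. This is impossible if $\beta<D/(2+2\gamma)$. The threshold moves from $D/2$ for bounded densities to $D/4$ for Lipschitz densities.

*Smoother densities.* The lower bounds involving $\kappa_1$ and $\kappa_3$ use densities that are infinitely differentiable in $y$ and equal to $1$ near the trimming points. Hence, under (H5) and when $D/\beta<4+6D/s$, smoothness in $y$ beyond $\gamma=1$ does not improve the rate.

## 4. Examples and numerical values of the exponent

A simple model is $Y=\theta(X)+\sigma(X)\epsilon\ge0$, where $\epsilon$ is independent of $X$ and has trimmed mean zero. Suppose that $\theta$ and $\sigma$ are $\beta$-Hölder and that $\sigma$ is bounded away from zero. Suppose also that the density of $\epsilon$ is positive and $\gamma$-Hölder near its trimming quantiles. Then the Hölder conditions in (H2) and (H3) hold, while $\theta$ may be as smooth as we wish.

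The following designs satisfy (H1).

- The uniform law on $[0,1]$ has $D=1$. Alternating intervals give (H5) for two-sided trimming.
- The random step curve $X(t)=\mathbf 1\{t\le V\}$ in $L^p[0,1]$, with $V$ uniform, has $D=p$. It satisfies (H5) for two-sided trimming in the same way.
- Give $\{0,1\}^{\mathbb N}$ its uniform law and the distance $2^{-j/D}$, where $j$ is the length of the common prefix. Cylinders give (H5) with one family, for every $D>0$.
- The uniform law on a cube of any dimension is covered by Theorems 3.1 and 3.3.

The table gives the minimax exponent for two-sided trimming, the uniform design on $[0,1]$ and $s=2$. The classical exponent is $2/5$.

| $\beta$ | two-step rate (1) | $\gamma=0$ | $\gamma=1/2$ | $\gamma=1$ |
|---|---|---|---|---|
| 1/2 | 2/5 | 2/5 | 2/5 | 2/5 |
| 1/4 | 1/3 | 1/3 | 2/5 | 2/5 |
| 1/6 | 1/4 | 1/4 | 5/16 | 4/11 |
| 1/10 | 1/6 | 1/6 | 5/24 | 1/4 |

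All three regimes occur in the last column: $2/5=\kappa_1$, $4/11=\kappa_3$ and $1/4=\kappa_2$.

## 5. Proofs

### 5.1. The upper bound

Let $\mathcal G$ be the $\sigma$-field generated by all the covariates and by the block $I_1$. Put

$$\eta=\sup_{t\le\tau}|G_n(t-)-G(t)|,\qquad N=n^2h^D\ell^D .$$

Our choices of bandwidths give

$$nr^Dw^2=\log n,\qquad n\ell^D\le1,\qquad \ell\le r,\qquad \ell/h\to0,\qquad \Delta_n^{-2}\le N\le n.\tag{3}$$

Theorem 3.1 follows from four lemmas.

**Lemma 5.1.** *We have $\mathbb E\eta^2\lesssim1/n$. There is an event $\Omega_1\in\mathcal G$ of probability at least $1-C/n$ on which $\eta\le w$ and the following hold for all $i\in I_3$ and $\alpha\in\mathcal A$:*

- *the ball $B(X_i,r)$ contains at least $cnr^D$ covariates from each of $I_1$ and $I_2$;*
- *$|\hat q_\alpha(X_i)-q_\alpha(X_i)|\le Cw$.*

*Proof.* We use the inequality of Bitouzé, Laurent and Massart [4], with the roles of $Y$ and $Y^c$ exchanged. For $m=|I_1|$, all $y>0$ and an absolute constant $C$, it states that

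$$\mathbb P\Big(\sqrt m\,\sup_t\mathbb P(Y>t)|G_n(t)-G(t)|>y\Big)\le2.5\,e^{-2y^2+Cy}.$$

Since $\mathbb P(Y>\tau)\ge1/L$, the assertions about $\eta$ follow. The counts follow from (H1), Chernoff's inequality and a union bound, because $nr^D$ grows polynomially.

Fix $i$ and $\alpha$, and let $y_\pm=q_\alpha(X_i)\pm Mw$ for a constant $M>L$. By (H2) and (H3),

$$\pm\big(F(y_\pm|z)-\alpha\big)\ge(M-L)w/L\qquad\text{for }z\in B(X_i,r).$$

Given the covariates, the variables $\delta_k\mathbf 1\{T_k\le y_\pm\}/G(T_k)$ are independent, lie in $[0,L]$, and have means $F(y_\pm|X_k)$. By Hoeffding's inequality and (3), their local average deviates from its mean by more than $Mw/(2L)$ with probability at most $2n^{-cM^2}$.

Replacing $\delta_k/G(T_k)$ by $W_k$ changes the average by at most $L^2\eta\le L^2w$. For $M$ large, the average in Step 1 is therefore below $\alpha$ at $y_-$ and above $\alpha$ at $y_+$, simultaneously for all $i$ and $\alpha$, with the stated probability. ∎

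Let $M_1$ count the couples of elements of $\mathcal P$ that have an index in common. Let $M_2$ count the couples $((i,j),(i',j'))$ of elements of $\mathcal P$ with $d(X_i,X_{i'})\le2r$.

**Lemma 5.2.** *We have $\mathbb EM_1\lesssim N$ and $\mathbb EM_2\lesssim Nnr^D$. On an event $\Omega_2\in\mathcal G$ of probability at least $1-C/N$,*

$$|\mathcal P|\le CN,\qquad \Gamma:=\sum_{\mathcal P}\Phi_{ij}\Phi_{ij}^\top\succeq cN\,I .$$

*Proof.* By (H1),

$$\mathbb EM_1\lesssim n^2h^D\ell^D+n^3h^D\ell^{2D}\lesssim N,\qquad \mathbb EM_2\lesssim\mathbb EM_1+n^4h^Dr^D\ell^{2D}\lesssim Nnr^D .$$

For a unit vector $a$ and $(i,j)\in\mathcal P$,

$$(a^\top\Phi_{ij})^2\ge\tfrac12\big(a^\top\Phi_h(X_i)\big)^2-(L\ell/2h)^2 .$$

Integrate over $X_i\in B(x,h/2)$ and $X_j\in B(X_i,\ell)$. By (H1), (H4) and $\ell/h\to0$, we obtain $\mathbb E\Gamma\succeq cNI$.

The summands of $\Gamma$ are bounded, and those without a common index are independent. Each entry of $\Gamma$ thus has variance at most $C\,\mathbb EM_1\lesssim N$. Its first entry is $|\mathcal P|$, whose mean is at most $CN$. Chebyshev's inequality concludes. ∎

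On $\Omega_2$, the estimator before projection is $\tilde\theta=\sum_{\mathcal P}\omega_{ij}Z_{ij}$, where $\omega_{ij}=\mathbf e^\top\Gamma^{-1}\Phi_{ij}$. These weights are $\mathcal G$-measurable and satisfy

$$|\omega_{ij}|\le C/N,\qquad \sum|\omega_{ij}|\le C,\qquad \sum\omega_{ij}\Phi_{ij}=\mathbf e.\tag{4}$$

**Lemma 5.3.** *On $\Omega_1$, uniformly in $(i,j)\in\mathcal P$,*

$$\mathbb E[Z_{ij}\mid\mathcal G]=\frac{\theta(X_i)+\theta(X_j)}2+O\big(\ell^{2\beta}+w^{2+\gamma}+\eta\big).$$

*Proof.* Fix $\alpha\in\mathcal A$ and put

$$t=\hat q_\alpha(X_i),\qquad f_0=f(q_\alpha(X_i)|X_i),\qquad e_k=t-q_\alpha(X_k)\quad(k=i,j).$$

Then $|e_k|\le Cw$. By (H3), $f(y|z)=f_0+O(w^\gamma)$ whenever $z\in B(X_i,r)$ and $|y-t|\le Cw$.

For $k\notin I_1$ and any bounded function $g$ vanishing beyond $\tau$,

$$\mathbb E[W_kg(T_k)\mid\mathcal G]=\int g(y)\frac{G(y)}{\max\{G_n(y-),1/L\}}\,F(dy|X_k),$$

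and the ratio differs from $1$ by at most $L\eta$. Together with (2), this gives

$$\mathbb E[R_k\mid\mathcal G]=\Lambda_\alpha(X_k)-\tfrac12f_0e_k^2+O(w^{2+\gamma}+\eta),$$

$$\mathbb E[U_k\mid\mathcal G]=f_0e_k+O(w^{1+\gamma}+\eta).\tag{5}$$

In the same way, $\tilde f_\alpha(X_i)$ has conditional mean $f_0+O(w^\gamma+\eta)$. Its conditional variance is at most $C/(nr^Dw)\le Cw$. Since $f_0\in[1/L,L]$ stays away from the endpoints of the projection interval,

$$\Big|\frac1{\hat f_\alpha(X_i)}-\frac1{f_0}+\frac{\tilde f_\alpha(X_i)-f_0}{f_0^2}\Big|\le C\big(\tilde f_\alpha(X_i)-f_0\big)^2 .$$

As $\eta\le w\le w^\gamma$, it follows that $\mathbb E[1/\hat f_\alpha(X_i)\mid\mathcal G]=1/f_0+O(w^\gamma)$.

Given $\mathcal G$, the variables $U_i$, $U_j$ and $\hat f_\alpha(X_i)$ are independent. Hence

$$\mathbb E[Z^\alpha_{ij}\mid\mathcal G]=\frac{\Lambda_\alpha(X_i)+\Lambda_\alpha(X_j)}2-\frac{f_0}4(e_i-e_j)^2+O(w^{2+\gamma}+\eta).$$

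The pilot value $t$ cancels in the difference $e_i-e_j$, which is at most $L\ell^\beta$ in absolute value. Subtracting the expressions for the two levels proves the lemma. ∎

**Lemma 5.4.** *We have $\mathbb E\big[\mathbf 1_{\Omega_1\cap\Omega_2}\operatorname{Var}(\tilde\theta\mid\mathcal G)\big]\lesssim1/N$.*

*Proof.* First condition also on the block $I_2$. The $Z_{ij}$ are bounded, and those without a common index are then independent. By (4), this conditional variance is at most $CM_1/N^2$.

In the corresponding conditional mean, the only terms that depend on the responses of $I_2$ are

$$\frac{\mathbb E[U_i|\mathcal G]\,\mathbb E[U_j|\mathcal G]}{2\hat f_\alpha(X_i)}.$$

They are $O(w^2)$ by (5). Given $\mathcal G$, two such terms are independent when $d(X_i,X_{i'})>2r$. The variance of the conditional mean is thus at most $Cw^4M_2/N^2$.

By Lemma 5.2 and (3), the expected total is at most $C(1+w^2\log n)/N$. ∎

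*Proof of Theorem 3.1.* By (4) and (H4),

$$\sum\omega_{ij}\frac{\theta(X_i)+\theta(X_j)}2=a_h^\top\mathbf e+O(h^s)=\theta(x)+O(h^s).$$

Both $\hat\theta$ and $\theta(x)$ lie in $[0,L]$, so the complement of $\Omega_1\cap\Omega_2$ contributes at most $C/N$ to the risk. The four lemmas give

$$\mathbb E|\hat\theta-\theta(x)|^2\lesssim h^{2s}+\ell^{4\beta}+w^{4+2\gamma}+1/N\lesssim\Delta_n^2+(\log n/n)^{2\kappa_2}.\qquad∎$$

### 5.2. The lower bounds

Let $\chi:S\to[0,1]$ be $C/h$-Lipschitz, equal to $1$ on $B(x,h/2)$ and zero outside $B(x,h)$. When $h=1$ we take $\chi\equiv1$. In Euclidean space $\chi$ can be chosen smooth, so the functions $\theta$ constructed below also lie in an ordinary Hölder ball of order $s$.

Let $0<\lambda\le\ell\le1$. A *system at scales $(\ell,\lambda)$* consists, for each $\alpha\in\mathcal A$, of a family $\mathcal B_\alpha$ of at most $C\ell^{-D}$ functions $b:S\to[0,1]$ and one function $p_\alpha:S\to[0,1]$. We require that:

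- all these functions are $C/\lambda$-Lipschitz;
- the sets $\{b>0\}$, $b\in\mathcal B_\alpha$, are disjoint and have mass at most $C\ell^D$;
- wherever $p_\alpha>0$, some $b\in\mathcal B_\alpha$ equals $1$;
- $\sum_\alpha p_\alpha^2\le1$.

The constants here do not depend on $L$. If $\alpha_1=0$, we set $p_{\alpha_1}=0$. The *defect* of the system is

$$\mathcal D=\int\chi^2\Big(1-\sum_\alpha p_\alpha^2\Big)d\mu .$$

**Lemma 5.5.** *Assume (H1).*

1. *Under (H5), there is a system at scales $(\ell,\ell)$ with $\mathcal D=0$.*
2. *Without (H5), for $\lambda\le\ell/8$ there is a system at scales $(\ell,\lambda)$ with $\mathcal D\lesssim h^D\lambda/\ell$.*

*Proof.* 1. For nonempty $A\in\mathcal C_\alpha$, let $t_A=8L_0\,d(\cdot,A)/\ell$. Put

$$b_A=\min\{1,(2-t_A)_+\},\qquad \tilde p_\alpha=\sum_{A\in\mathcal C_\alpha}(1-t_A)_+,\qquad p_\alpha=\tilde p_\alpha\Big/\Big(\sum_{\alpha'}\tilde p_{\alpha'}^2\Big)^{1/2}.$$

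The denominator is at least $1$ because the families cover $S$. Within a family, the sets $\{b_A>0\}$ are disjoint. Each has diameter at most $2\ell$ and contains a ball of radius $\ell/(8L_0)$. The bounds on their mass and number follow from (H1).

2. We use the standard partition by balls of random radius. Take a maximal $\ell/4$-separated set $z_1,z_2,\dots$ in $S$. By (H1) it has at most $C\ell^{-D}$ points, and at most $C$ of them lie within $\ell$ of a given point. For $R$ uniform on $[\ell/4,\ell/2]$, the sets

$$A_k=B(z_k,R)\setminus\bigcup_{j<k}B(z_j,R)$$

partition $S$. With $t_k=d(\cdot,S\setminus A_k)/\lambda$, put

$$b_k=\min(1,t_k),\qquad p_{\alpha_2}=\sum_k\min\{1,(t_k-1)_+\}.$$

Take $\mathcal B_{\alpha_2}=\{b_k\}$. The other family is empty, with $p_{\alpha_1}=0$.

If $p_{\alpha_2}(z)<1$, some ball $B(z_j,R)$ separates $z$ from a point within $2\lambda$ of it. Then $|d(z,z_j)-R|\le2\lambda$ and $d(z,z_j)\le\ell$. For each $z$ this has probability at most $C\lambda/\ell$. Fubini's theorem gives a suitable value of $R$. ∎

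**Lemma 5.6.** *Let $\Delta\to0$ and $\lambda\to0$. Consider a system at scales $(\ell,\lambda)$ with*

$$\lambda\le h,\qquad \Delta\le h^s,\qquad n\Delta^2\mathcal D\le c_0,$$

*where $c_0$ is a small enough constant. Then $\mathcal R_n\gtrsim\Delta$ in each of the following cases.*

*(a) $\ell^{-D}\le n$, $\ n\ell^D\lambda^{2\beta}\le\log n$, and $\Delta\le c_0(\lambda^\beta/\log n)^{2+\gamma}$.*

*(b) $\Delta\le\lambda^{2\beta}$ and $n^2h^D\ell^D\Delta^2\le c_0$.*

*(c) The families are empty and $p_\alpha=0$.*

*For $s=\infty$, take $\chi\equiv1$ and drop the condition $\Delta\le h^s$.*

*Proof.* Censoring is a randomization that does not depend on the conditional law. We may therefore suppose that the pairs $(X_i,Y_i)$ are observed.

**A family of conditional laws.** Put $\tau=(1+\alpha_2)/2$, $\sigma_{\alpha_2}=1$ and $\sigma_{\alpha_1}=-1$. For $\alpha\in\mathcal A$, choose smooth functions $\psi_\alpha$ with small disjoint supports in $(0,\tau)$, with $\psi_\alpha=1$ near $\alpha$. Let $\psi_0$ be a smooth step from $0$ to $1$. It increases only on an interval inside $(\alpha_1,\alpha_2)$ that avoids these supports.

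Given a number $\varepsilon\in(0,1]$ and functions $u_\alpha,g_\alpha,v$ of $z$, define for $0\le y\le1$

$$H(y|z)=\frac{y^2}2-\sum_{\alpha\in\mathcal A}\psi_\alpha(y)\Big[u_\alpha(y-\alpha)+\sigma_\alpha g_\alpha\sin^2\frac{\pi(y-\alpha)}{2\varepsilon}\Big]-v\,\psi_0(y).$$

If $|u_\alpha|$, $|v|$ and $|g_\alpha|/\varepsilon^2$ are small, then $F=\partial_yH$ is a distribution function on $[0,1]$. Its density lies in $[1/2,3/2]$, and $F(\tau|z)=\tau$. On a fixed neighbourhood of $\alpha$,

$$F(y|z)=y-u_\alpha-\frac{\pi\sigma_\alpha g_\alpha}{2\varepsilon}\sin\frac{\pi(y-\alpha)}{\varepsilon},\qquad f(y|z)=1-\frac{\pi^2\sigma_\alpha g_\alpha}{2\varepsilon^2}\cos\frac{\pi(y-\alpha)}{\varepsilon}.\tag{6}$$

Suppose that, at each $z$ and for each $\alpha$, either $g_\alpha=0$ or $u_\alpha\in\varepsilon\mathbb Z$. Then $q_\alpha=\alpha+u_\alpha$. Identity (2) gives $\Lambda_\alpha=\alpha q_\alpha-H(q_\alpha)$, and therefore

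$$\Theta:=(\alpha_2-\alpha_1)\Big(\theta-\frac{\alpha_1+\alpha_2}2\Big)=v+\sum_{\alpha\in\mathcal A}\Big[\frac{\sigma_\alpha u_\alpha^2}2+g_\alpha\sin^2\frac{\pi u_\alpha}{2\varepsilon}\Big].\tag{7}$$

For $j=0,1$ we shall construct a prior under which

$$\Theta=j\Delta\chi^2\quad\text{identically on }S.\tag{8}$$

Since $\Delta\le h^s$, this gives $|\theta(z)-\theta(x)|\le C\,d(z,x)^s$, and hence (H4). By Le Cam's method for two mixtures [17, Section 2.7.4], it then suffices to check (H2) and (H3) and to bound the total variation between the two mixtures by $1/2$.

In every case, $v$ will contain the term

$$j\,v_*,\qquad v_*=\Delta\chi^2\Big(1-\sum_\alpha p_\alpha^2\Big).$$

For any fixed values of the other parameters, deleting this term changes the law of the sample by at most $Cn\Delta^2\mathcal D\le Cc_0$ in Kullback–Leibler divergence. By Pinsker's inequality and convexity, the mixture changes by at most $C\sqrt{c_0}$ in total variation. We may thus delete the term when comparing the mixtures.

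**Case (c).** Take $u_\alpha=g_\alpha=0$ and $v=jv_*$. Then (8), (H2) and (H3) hold, and the preceding paragraph finishes the proof.

**Case (a).** Let $K=\lceil K_0\log n\rceil$, where the constant $K_0$ is chosen below, and let $\varepsilon=\lambda^\beta/K$. Attach an independent variable $\xi_b$ to each function $b$ of the system. Under prior $j$, it has the binomial law $\mathrm{Bin}(K,1/2)$ conditioned to have parity $j$. Set

$$u_\alpha=\varepsilon\sum_{b\in\mathcal B_\alpha}\xi_b\,b,\qquad g_\alpha=\Delta\chi^2p_\alpha^2,\qquad v=-\sum_\alpha\frac{\sigma_\alpha u_\alpha^2}2+jv_* .$$

Wherever $g_\alpha\ne0$, we have $u_\alpha=\varepsilon\xi_b$ for one $b$. The squared sine in (7) then equals $j$, which proves (8).

Since $\beta\le1$ and the sets $\{b>0\}$ are disjoint,

$$|u_\alpha(z)-u_\alpha(z')|\le C\lambda^\beta\min\{1,d(z,z')/\lambda\}\le C\,d(z,z')^\beta .$$

This gives (H2).

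If $c_0$ is small in terms of $K_0$, then $\Delta\le c\,\varepsilon^{2+\gamma}$ for any prescribed small $c$. The densities therefore lie in $[1/2,3/2]$. By (6), on each strip,

$$|f(y|z)-f(y'|z')|\le C\varepsilon^\gamma\Big[\min\Big\{1,\frac{d(z,z')}\lambda\Big\}+\min\Big\{1,\frac{|y-y'|}\varepsilon\Big\}\Big]\le C\big(d(z,z')^\beta+|y-y'|\big)^\gamma .$$

This gives (H3).

Now delete $jv_*$ and change the parity of the variables $\xi_b$ one at a time. Fix $b$, condition on all the other variables, and write $t=\varepsilon\xi_b$. Relative to $t=0$, the likelihood ratio of the sample is

$$\mathcal L(t)=\prod_{i=1}^n\big(1+t\,\varphi_1(X_i,Y_i)+t^2\varphi_2(X_i,Y_i)\big).$$

The functions $\varphi_1,\varphi_2$ are bounded by $C$, are centred under $t=0$, and vanish where $b=0$. For complex $t$ with $|t|\le2\lambda^\beta$, it follows that

$$\mathbb E_{t=0}|\mathcal L(t)|^2\le\big(1+C\ell^D\lambda^{2\beta}\big)^n\le n^C .$$

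The difference between the even and odd mixtures has relative density

$$2^{1-K}\sum_{k=0}^K(-1)^k\binom Kk\mathcal L(k\varepsilon)=(-1)^K2^{1-K}\int_{[0,\varepsilon]^K}\mathcal L^{(K)}(t_1+\dots+t_K)\,dt_1\cdots dt_K .$$

Apply Cauchy's estimate to the $L^2$-valued polynomial $\mathcal L$, on circles of radius $\lambda^\beta=K\varepsilon$. The $L^2$ norm of the last display is at most

$$2^{1-K}\,\varepsilon^K\frac{K!}{(K\varepsilon)^K}\,n^C\le2^{1-K}n^C .$$

The constant $C$ does not depend on $K_0$. There are at most $C\ell^{-D}\le Cn$ variables to change. For $K_0$ large, the sum of the total variation distances therefore tends to zero.

**Case (b).** Take $g_\alpha=0$, and let the $\xi_b$ be independent uniform signs. Under prior $0$ the active level is $\alpha=\alpha_1$, and under prior $1$ it is $\alpha=\alpha_2$. For the active level put

$$u_\alpha=\sqrt{2\Delta}\;\chi\,p_\alpha\sum_{b\in\mathcal B_\alpha}\xi_b\,b .$$

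The other function $u$ is zero. If $\alpha_1=0$, prior $0$ has no random part. Under both priors let

$$v=\Delta\chi^2p_{\alpha_1}^2+jv_* .$$

For the active level, $u_\alpha^2/2=\Delta\chi^2p_\alpha^2$, so (7) gives (8). Hypothesis (H2) follows as before from $\sqrt\Delta\le\lambda^\beta$ and $\lambda\le h$. Hypothesis (H3) holds because $f=1$ on the strips.

Delete $jv_*$ and compare each mixture with the common law given by $u=0$ and $v=\Delta\chi^2p_{\alpha_1}^2$. The likelihood ratio of one observation is $1+\sum_b\xi_b\varphi_b$, where the $\varphi_b$ are centred and have disjoint supports. The numbers $m_b=\mathbb E\varphi_b^2$ satisfy

$$\max_b m_b\le C\Delta\ell^D,\qquad \sum_b m_b\le C\Delta h^D .$$

Let $\xi'$ be an independent copy of $\xi$. One plus the chi-squared divergence equals

$$\mathbb E\Big(1+\sum_b\xi_b\xi_b'm_b\Big)^n\le\prod_b\cosh(nm_b)\le\exp\big(Cn^2\Delta^2\ell^Dh^D\big)\le e^{Cc_0}.$$

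For $c_0$ small, both mixtures are close to the common law in total variation. ∎

*Proof of Theorem 3.2.* Apply Lemma 5.6(c) with $\Delta=cn^{-\kappa_1}$ and $h=n^{-\kappa_1/s}$. Since $\mathcal D\lesssim h^D$, we obtain

$$\mathcal R_n\gtrsim n^{-\kappa_1}.\tag{9}$$

This step does not use (H5).

Next take the system of Lemma 5.5(1) with $\lambda=\ell=r$ and $\chi\equiv1$. Case (a) applies with $\Delta=c(w/\log n)^{2+\gamma}$ and gives the middle term. By (8), $\theta$ is constant under both priors.

The third term matters only if $\kappa_3<\kappa_1$, which implies $s>2\beta$. In that case take

$$\Delta=cn^{-\kappa_3},\qquad h=n^{-\kappa_3/s},\qquad \lambda=\ell=n^{-\kappa_3/(2\beta)}.$$

Then $\lambda\le h$ and $n^2h^D\ell^D\Delta^2=c^2$, so case (b) applies. ∎

*Proof of Theorem 3.3.* A direct computation shows that $\beta>\beta^*$ is equivalent to $\min(\kappa_2,\kappa_3)>\kappa_1$, and that $\beta<\beta^*$ is equivalent to $\min(\kappa_2,\kappa_3)<\kappa_1$. The first assertion follows from Theorem 3.1 and (9).

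Suppose that $\beta<\beta^*$. We shall choose a small $\nu>0$, and then $\kappa<\kappa_1$ close to $\kappa_1$. Put

$$\Delta=n^{-\kappa},\qquad h=n^{-\kappa/s},\qquad \ell=n^\nu\lambda,$$

and use the system of Lemma 5.5(2). For $\kappa$ close enough to $\kappa_1$,

$$n\Delta^2\mathcal D\lesssim n^{1-\kappa/\kappa_1-\nu}\to0 .$$

If $\kappa_2<\kappa_1$, choose $\nu<1/(2\beta)$ with $(1+D\nu)\kappa_2<\kappa_1$, and take $\kappa>(1+D\nu)\kappa_2$. Set $\lambda=n^{-(1+D\nu)/(2\beta+D)}$. Then

$$n\ell^D\lambda^{2\beta}=1,\qquad n^{-1/D}\le\ell\le1,\qquad \lambda^{\beta(2+\gamma)}=n^{-(1+D\nu)\kappa_2}.$$

Moreover $\lambda\le h$, because $s\ge\beta$. Case (a) of Lemma 5.6 applies.

If $\kappa_3<\kappa_1$, choose $\nu<\kappa_1/(2\beta)$ with $2+D\nu<2\kappa_1/\kappa_3$, and set $\lambda=\Delta^{1/(2\beta)}$. Then $\lambda\le h$, because $s>2\beta$. For $\kappa$ close enough to $\kappa_1$, we have $\ell\le1$ and

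$$n^2h^D\ell^D\Delta^2=n^{2+D\nu-2\kappa/\kappa_3}\to0 .$$

Case (b) applies. In both situations $\mathcal R_n\gtrsim n^{-\kappa}$. ∎

## 6. Conclusion

When a fixed percentage is trimmed, the attainable rate depends on the smoothness of the trimmed mean, of the trimming points, and of the density near those points. Under (H1)–(H4), we have found the threshold for the classical rate for every design. Under (H5) as well, we have found the minimax exponent. Independent censoring with sufficient follow-up changes neither.

Some questions remain open. In the middle regime, the bounds differ by the factor $(\log n)^{2+\gamma}$. Below the threshold, we have not determined the exact exponent for designs that fail (H5), such as the uniform law on a square. We have not treated $\beta>1$, or densities smoother than Lipschitz when $D/\beta\ge4+6D/s$. Finally, the tuning of the estimator uses $s$, $\beta$, $D$ and $L$, although it does not use $\gamma$.
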